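# Tracking Correlated Equilibria Period by Period: The Cost of Watching Neighbors in Regime Switching Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—A group of $K$ agents plays a repeated game whose payoffs switch according to a Markov chain at rate $\rho$. Each agent knows its own current payoff function and observes only the actions of its neighbors in a known connected graph. We require that, in a fraction $1-\epsilon$ of the periods, every agent's action be an $\epsilon$-best reply given its whole history, the regimes, and its neighbors' current strategies. On the complete graph this is Nash equilibrium, which takes time exponential in $K$ to learn. For fixed $\epsilon$ and a fixed number of actions, we give a regret-based procedure that meets the requirement in every game if $1/\rho\ge K^{O(1)}(\log K)^{O(\beta)}$. Here $\beta$ is the largest number of agents left outside the largest component when one closed neighborhood is deleted. On a ring $\beta=3$, so the bound is polynomial. The procedure uses no mediator and communicates through actions alone. Conversely, for small constant $\epsilon$, every graph of average degree $d$ carries a game that cannot be tracked unless $1/\rho\ge 2^{\Omega(d)}$. Agents are assumed to follow the procedure, and their computation is not charged.**

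***Index Terms*—Communication complexity, correlated equilibrium, Markov chain, neighborhood monitoring, regret matching, tracking, uncoupled dynamics.**

## I. Introduction

Consider $K$ agents who play a noncooperative game repeatedly, each knowing only its own payoffs. Regret matching brings the empirical frequency of their play close to the set of *correlated equilibria* (CE) [5] in polynomial time [2]. Reaching even an approximate Nash equilibrium (NE) takes time exponential in $K$ in the worst case, whatever the procedure [3], [4].

The first result concerns a time average. In any given period, an agent that uses what it has seen may still have a profitable deviation. When actions are public, this weakness is unavoidable for fast procedures. Agents randomize independently given the history, so an equilibrium that holds period by period must be an NE.

Namvar Gharehshiran, Krishnamurthy, and Yin [1] introduced a model that bears on this gap in two ways. Payoffs switch according to a Markov chain, so current play matters more than an average over past regimes. Agents also see only their neighbors in a graph, so histories are private. That paper studies discounted time averages. We ask: *how fast may the game switch if the play itself is to remain in equilibrium, and how does the answer depend on the graph?*

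*Main Results:* Call a period *obedient* if every agent's action is nearly a best reply given its whole history, the regimes, and its neighbors' current strategies. We assume that the graph is fixed and known, that agents know their own payoff functions, and that they do not observe realized payoffs that depend on non-neighbors. There are two results.

First, neighborhood monitoring can remove the exponential barrier. Theorem 3.1 gives an uncoupled procedure that makes most periods obedient in every sufficiently slow game, although each payoff may depend on all $K$ actions. For fixed accuracy and number of actions, its learning time is $K^{O(1)}(\log K)^{O(\beta)}$. The parameter $\beta$ equals the maximum degree plus one whenever no closed neighborhood disconnects the graph. On a ring, agents thus reach in polynomial time a correlated equilibrium that survives everything they later observe.

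Second, exponential dependence on the degree is necessary on *every* graph. Theorem 3.2 shows that a graph of average degree $d$ carries a binary-action game that can be tracked only at rates $2^{-\Omega(d)}$. For $\Delta$-regular graphs with $\beta=O(\Delta)$, the threshold rate $\rho^*$ therefore satisfies

$$\Omega(\Delta)-O(1)\le\log(1/\rho^*)\le O(\Delta\log\log K+\log K).$$

The first proof cannot simply draw a profile from a CE and repeat it, because neighbors would learn each other's actions and deviate. We construct instead a distribution over *mixed* profiles that remains obedient after each agent learns the strategies around it. One profile is then drawn in secret. The second proof shows that a single indifferent agent can control an $\ell$-bit number. This compresses a fixed point problem of size $2^\ell$ into a game with $O(\ell)$ links, a subdivision of which fits into any graph of average degree $C\ell$.

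*Literature:* No-regret learning in time-varying games is studied in [6], where the tracking guarantee for CE uses a mediator. Convergence of time averages to CE is compatible with chaotic play [7]. The calibration-based procedures of [8], [9] give period-by-period guarantees, but they lead to NE and are subject to [4]. The closest solution concept to ours is peer-confirming equilibrium [10], in which agents know their neighbors' strategies. It interpolates between rationalizability and NE, whereas ours has a common prior and interpolates between CE and NE. It is known that private histories can serve as a correlation device [11] and that communication can replace a mediator [12].

Our algorithm borrows weighted internal regrets from [13], continuous weights and fixed points from [8], [9], and rounding by sampling from [14]. It uses secure computation [15] as a black box; privacy under local broadcast goes back to [17]. The lower bound follows [4], [18] in lifting a fixed point problem to communication complexity, and it uses the two-threshold device of [19]. The bound of [4] covers the complete graph. It does not yield ours, since average degree $d$ guarantees a subdivided clique only of order $\sqrt d$.

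*Organization:* Section II gives the model, and Section III the algorithm and results. Sections IV and V prove the two theorems. Section VI discusses what remains open. Three supporting proofs are in the appendices.

## II. Regime Switching Game With Neighborhood Monitoring

The game has the following components. Throughout, $\log$ is to base two.

1) *Agents and Actions*: The agents are $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. Agent $k$ has an action set $\mathcal A^k$, with $2\le|\mathcal A^k|\le A$.

2) *Connectivity Graph*: $G$ is a connected undirected graph on $\mathcal K$. The neighbors of $k$ form $\mathcal N_k$, and $\overline{\mathcal N}_k=\mathcal N_k\cup\{k\}$. Fix a largest component of $G-\overline{\mathcal N}_k$, taken to be empty if no vertex remains. Its complement in $\mathcal K$ is the *exposure set* $\mathcal B_k\supseteq\overline{\mathcal N}_k$. Define

$$\beta=\max_k|\mathcal B_k|,\qquad d=\text{the largest average degree of a subgraph of }G.$$

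If agents sit on a ring and each sees the nearest $r$ on either side, then $d=2r$ and $\beta=2r+1$.

3) *Markov Chain*: The regime $\theta_n$ is an exogenous finite Markov chain with transition matrix $I+\rho Q$. Here $0\le\rho\le1$, and $Q$ is a generator with entries bounded by one in absolute value. The number of regimes is unrestricted.

4) *Payoffs*: $U^k(\boldsymbol a;\theta)\in[0,1]$ may depend on the whole action profile $\boldsymbol a$. It is extended multilinearly to mixed profiles. Payoffs are *local* if each $U^k$ depends only on the actions in $\overline{\mathcal N}_k$.

5) *Information and Strategies*: In period $n$, agent $k$ learns the function $U^k(\cdot;\theta_n)$, tosses private coins, and chooses a mixed strategy $\psi_n^k$. Actions $a_n^k\sim\psi_n^k$ are drawn independently, and agent $k$ then sees its neighbors' actions. Let $\mathcal F_n^k$ be everything it knows when choosing $\psi^k_n$. A *procedure* specifies these choices for all agents. It may depend on $G$, the action sets, the accuracy $\epsilon$, and the period number.

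*Remark 2.1:* Agents know their payoff functions and see some of the actions, as in [1, Remark 2.2(3)]. Unlike in the main model of [1], they do not see realized global payoffs. A generic payoff identifies the whole action profile, so observing it exactly would make the graph complete in effect. Observing a local payoff adds no information.

## III. Tracking Period by Period: Algorithm and Main Results

### A. Regret-Based Algorithm

Fix $0<\epsilon\le1/2$. Suppose $2\beta<K$; the other case is handled directly in Section IV-D. Set

$$m=\lceil8\epsilon^{-2}\ln(12AK/\epsilon)\rceil,\qquad S=(m+1)^{A\beta}.$$

Let $T$ and $D$ be the least powers of two with

$$T\ge1728A^2K^2S\epsilon^{-4},\qquad D\ge m\beta AT.$$

A *grid profile* is a mixed profile whose probabilities are multiples of $1/D$.

To *sample* a mixed profile $x$, draw independent actions $\hat a_1^l,\dots,\hat a_m^l\sim x^l$ for every agent $l$, and let $\sigma^l$ be their empirical distribution. The *context* of agent $k$ is $\sigma^{\mathcal B_k}=(\sigma^l)_{l\in\mathcal B_k}$. It takes at most $S$ values. For a context $s$ and an action $i\in\mathcal A^k$, define

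$$w^k(s,i;x)=\mathbb P_x(\sigma^{\mathcal B_k}=s)\,s^k(i)=\mathbb P_x(\sigma^{\mathcal B_k}=s,\ \hat a_1^k=i).\tag{1}$$

Write $|y|^+=\max\{y,0\}$, applied to vectors coordinatewise.

**Algorithm 1:** *Regret Matching on Contexts With a Secret Draw*

***Step 0*) Initialization:** An epoch begins. Each agent stores its current payoff function $U^k$. Set $R_0^k=0$ for all $k$.

***Step 1*) Learning:** For $t=1,\dots,T$, do the following.

*Step 1.1:* Every agent computes the lexicographically first grid profile $x_t$ such that, for all $k$ and all $u\in[0,1]^{\mathcal A^k}$,

$$\sum_{s,i,j}|R_{t-1}^k(s,i,j)|^+\,w^k(s,i;x_t)\,[u(j)-u(i)]\le A.\tag{2}$$

*Step 1.2:* Each agent $k$ announces to everyone numbers $u_t^k(j)\in[0,1]$, of $O(\log(1/\epsilon))$ bits each, with $|u_t^k(j)-U^k(j,x_t^{-k})|\le\epsilon/8$.

*Step 1.3:* Every agent updates all the regrets:

$$R_t^k(s,i,j)=R_{t-1}^k(s,i,j)+w^k(s,i;x_t)\,[u_t^k(j)-u_t^k(i)].\tag{3}$$

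***Step 2*) Secret Draw:** Using Lemma 4.3 below, the agents draw a hidden uniform index $\tau\in\{1,\dots,T\}$ and a sample $\sigma$ of $x_\tau$. Agent $k$ receives $\sigma^k$.

***Step 3*) Play:** Steps 1 and 2 are padded to a fixed length of $L$ periods. Agent $k$ then uses $\psi_n^k=\sigma^k$ until the epoch has lasted $M=\lceil3L/\epsilon\rceil$ periods.

***Step 4*) Recursion:** Return to Step 0.

All messages are sent through actions. In each period of Steps 1 and 2, a scheduled agent encodes one bit in its action, and all others play a fixed action.

### B. Obedient Periods and Correlated $\epsilon$-Equilibrium

In period $n$, action $i$ is an *$\epsilon$-best reply* of agent $k$ given information $\mathcal H$ if

$$\mathbb E\big[U^k(j,\boldsymbol a_n^{-k};\theta_n)-U^k(i,\boldsymbol a_n^{-k};\theta_n)\mid\mathcal H\big]\le\epsilon\quad\text{for all }j\in\mathcal A^k.$$

*Definition 3.1:* Let $\mathcal H_n^k$ be generated by $\mathcal F_n^k$, the regimes $\theta_1,\dots,\theta_n$, and the strategies $\psi_n^l$ for $l\in\mathcal N_k$. Period $n$ is *$\epsilon$-obedient* if, for every $k$, the action $a_n^k$ is an $\epsilon$-best reply given $\mathcal H_n^k$. A procedure *$\epsilon$-tracks* the game if

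$$\limsup_{H\to\infty}\frac1H\sum_{n=1}^H\mathbb P(\text{period }n\text{ is not }\epsilon\text{-obedient})\le\epsilon.$$

Suppose that, given the regime path, period $n$ fails to be $\epsilon$-obedient with probability $p$. Since $a_n^k$ and $\boldsymbol a_n^{-k}$ are independent given $\mathcal H_n^k$, averaging shows that the conditional law of $\boldsymbol a_n$ is a correlated $(\epsilon+p)$-equilibrium of the current game.

Neighbors' strategies are included in $\mathcal H_n^k$ because an agent learns them from observed frequencies whenever they stay fixed. Corollary 3.2 gives a version of both results without this clause.

### C. Discussion of Algorithm 1

*1) Role of the Contexts:* Regret matching [2] keeps one regret for each pair of actions. Here there is one for each pair and each thing that the agent may come to know about $\sigma$. The exact values of $x_\tau^{\mathcal B_k}$ could reveal $\tau$. Sampling leaves only $S\ll T$ possibilities and barely changes payoffs.

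*2) Incentives:* In Step 3 no strategy reacts to what is observed, so a deviation has no later effect. We make no claim about agents who lie in Steps 1 and 2.

*3) Computation:* As in [3], [4], we count periods and not arithmetic operations. Constraint $k$ in (2) involves only $x_t^{\mathcal B_k}$. On a ring with $A$ fixed, dynamic programming therefore finds $x_t$ in time polynomial in $K/\epsilon$.

### D. Main Results: From the Graph to the Trackable Rate

Below, $c$ and $C$ denote positive absolute constants.

*Theorem 3.1:* For every connected graph $G$ and $0<\epsilon\le1/2$, let

$$\Lambda=K^C\big(\epsilon^{-1}\log(AK)\big)^{CA\beta}.$$

One procedure, which does not depend on the payoffs, $Q$, or $\rho$, $\epsilon$-tracks every game of Section II with $\rho\le1/\Lambda$.

*Proof:* See Section IV. ■

*Theorem 3.2:* For every connected graph $G$, there are a generator $Q$ and local payoffs, with two actions per agent, such that for $\epsilon\le10^{-3}$ the game can be $\epsilon$-tracked only if

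$$\rho\le C2^{-cd}.$$

At most 36 agents have payoffs that depend on the regime. The bound holds even for procedures designed for this game.

*Proof:* See Section V. ■

The two theorems immediately give the following.

*Corollary 3.1:* Take two actions per agent, $\epsilon=10^{-3}$, and $K\ge4$. Let $\rho^*(G)$ be the supremum of the rates at which some procedure $\epsilon$-tracks every game. On connected $\Delta$-regular graphs with $\beta=O(\Delta)$,

$$c\Delta-C\le\log(1/\rho^*(G))\le O(\Delta\log\log K+\log K).$$

Thus $1/\rho^*$ is polynomial in $K$ if $\Delta=O(\log K/\log\log K)$, and superpolynomial if $\Delta/\log K\to\infty$.

For fixed games, say that a procedure *settles in $L$ periods* if the following holds in every game. The strategies $\psi_n$ are constant for $n>L$. Moreover, in each period $n>L$, with probability at least $1-\epsilon$, every action $a_n^k$ is an $\epsilon$-best reply given the agent's own history $\mathcal F_n^k$.

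*Corollary 3.2:* Some procedure settles in at most $\Lambda$ periods. With two actions per agent and $\epsilon\le10^{-3}$, settling in $L$ periods requires $L+1\ge c2^{cd}$.

*Proof:* See Appendix C. ■

*Remark 3.1:* No result of [1] is used here. Its Theorem 3.1 asserts that an empirical frequency discounted at rate $\mu$ stays near the current $\epsilon$-CE polytope when $\rho=\mu$. This cannot hold for jumps between regimes with disjoint polytopes. The frequency moves by $O(\mu)$ per period, so it needs order $1/\mu$ periods to cross.

## IV. Proof of Theorem 3.1: Tracking Without a Mediator

We bound the regrets, deduce obedience, implement the secret draw, and then account for switching. Sections IV-A to IV-C concern one epoch and its stored payoff functions.

### A. Regret Bound

*Lemma 4.1:* A grid profile satisfying (2) always exists. Moreover, for every $k$,

$$\frac1T\sum_{s,i}\max_jR_T^k(s,i,j)\le A\sqrt{3S/T}\le\frac{\epsilon^2}{24K}.\tag{4}$$

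*Proof:* By (1), $w^k(s,i;x)=x^k(i)v^k(s,i;x)$, where $v^k(\cdot,i;x)$ is the law of the context when $\hat a_1^k$ is set to $i$. This law is continuous in $x$. For $i\ne j$, put

$$q_{ij}^k(x)=\sum_s|R_{t-1}^k(s,i,j)|^+v^k(s,i;x)\in[0,T].$$

Let $P^k(x)$ be the stochastic matrix with off-diagonal entries $q_{ij}^k(x)/(AT)$. By Brouwer's theorem, the map $x\mapsto(x^kP^k(x))_k$ has a fixed point $x_*$. At $x_*$, the left side of (2) is

$$\sum_{i\neq j}x_*^k(i)\,q_{ij}^k(x_*)\,[u(j)-u(i)].$$

This vanishes for every $u$, because $x_*^k$ is stationary for $P^k(x_*)$.

Choose a grid profile $x$ with $\|x^l-x_*^l\|_1\le A/D$ for all $l$. The weights (1) are the law of a function of at most $m\beta$ independent draws. Hence

$$\sum_{s,i}|w^k(s,i;x)-w^k(s,i;x_*)|\le m\beta A/D.$$

The coefficient of each weight in (2) is at most $AT$ in absolute value. The left side of (2) at $x$ is therefore at most $m\beta A^2T/D\le A$.

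Let $r_t$ be the increment in (3). The weights sum to one, so $\|r_t\|_2^2\le A$. By (2),

$$\big\||R_t^k|^+\big\|_2^2\le\big\||R_{t-1}^k|^++r_t\big\|_2^2\le\big\||R_{t-1}^k|^+\big\|_2^2+3A.$$

Thus $\||R_T^k|^+\|_2^2\le3AT$. There are at most $SA$ pairs $(s,i)$, and the Cauchy–Schwarz inequality gives (4). ■

### B. From Regret to Obedience

*Lemma 4.2:* Let $(\tau,\sigma)$ be as in Step 2, and fix $k$. Let $V$ be a random variable that determines $\sigma^k$ and is conditionally independent of $(\tau,\sigma)$ given $\sigma^{\mathcal B_k}$. Draw $\boldsymbol a\sim\sigma$ with fresh randomness. Then $a^k$ is an $\epsilon$-best reply given $V$ with probability at least $1-\epsilon/(3K)$.

*Proof:* Define the sampling error

$$\xi=\max_j|U^k(j,\sigma^{-k})-U^k(j,x_\tau^{-k})|.$$

Given $(\tau,\sigma)$, each agent's draws appear in uniformly random order, independently across agents. Hence, as in [14],

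$$U^k(j,\sigma^{-k})=\mathbb E\Big[\frac1m\sum_{h=1}^mU^k(j,\hat{\boldsymbol a}_h^{-k})\ \Big|\ \tau,\sigma\Big].$$

Given $\tau$ alone, the summands are independent, lie in $[0,1]$, and have mean $U^k(j,x_\tau^{-k})$. Jensen's inequality and Hoeffding's lemma give, for $\lambda>0$,

$$\mathbb E\,e^{\lambda\mathbb E[\xi|V]}\le\mathbb E\,e^{\lambda\xi}\le2Ae^{\lambda^2/(8m)}.$$

Taking $\lambda=m\epsilon$, we obtain

$$\mathbb P\big(\mathbb E[\xi|V]>\epsilon/4\big)\le2Ae^{-m\epsilon^2/8}\le\frac{\epsilon}{6K}.\tag{5}$$

Next define

$$\Gamma(s,i)=\max_j\mathbb E[u_\tau^k(j)-u_\tau^k(i)\mid\sigma^{\mathcal B_k}=s]\ge0,\qquad \overline\Gamma(i)=\mathbb E[\Gamma(\sigma^{\mathcal B_k},i)\mid V].$$

Since $V$ determines $\sigma^k$, equations (1) and (3) give

$$\mathbb E\,\overline\Gamma(a^k)=\mathbb E\sum_i\sigma^k(i)\Gamma(\sigma^{\mathcal B_k},i)=\frac1T\sum_{s,i}\max_jR_T^k(s,i,j).$$

By (4) and Markov's inequality,

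$$\mathbb P\big(\overline\Gamma(a^k)>\epsilon/4\big)\le\frac{\epsilon}{6K}.\tag{6}$$

Finally, for all $i$ and $j$,

$$U^k(j,\sigma^{-k})-U^k(i,\sigma^{-k})\le u_\tau^k(j)-u_\tau^k(i)+2\xi+\epsilon/4.$$

Condition first on $(\sigma^{\mathcal B_k},V)$ and then on $V$. By conditional independence, the expected gain from replacing $i$ by $j$, given $V$, is at most

$$\overline\Gamma(i)+2\mathbb E[\xi|V]+\epsilon/4.$$

At $i=a^k$ this is at most $\epsilon$ outside the events in (5) and (6). ■

### C. Drawing a Secret Through Actions

*Lemma 4.3:* If $2\beta<K$, Step 2 can be carried out through actions in a number of periods polynomial in $K,A,m,T$. For every $k$, everything agent $k$ tosses or sees during this step is conditionally independent of $(\tau,\sigma)$ given $\sigma^{\mathcal B_k}$.

*Proof:* See Appendix A. ■

### D. Accounting for Regime Switching

Suppose first that $2\beta<K$. A bit reaches everyone along a spanning tree in at most $K$ periods, so Step 1 takes $O(TK^2A\log(1/\epsilon))$ periods. By Lemma 4.3, $L$ is polynomial in $K,A,m,T$. Hence $12L/\epsilon^2\le\Lambda$ for a suitable $C$.

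Consider a period $n$ of Step 3. Condition on a regime path $\theta_1,\dots,\theta_n$ with no jump since the epoch began. Step 1 is then deterministic, and earlier epochs are independent of the current one.

The remaining information in $\mathcal H_n^k$ consists of the record from Step 2, the strategies in $\overline{\mathcal N}_k$, and the past actions drawn from those strategies. The last two are generated from $\sigma^{\mathcal B_k}$ and fresh randomness. By Lemma 4.3, the hypothesis of Lemma 4.2 holds. A union bound shows that the period is $\epsilon$-obedient with probability at least $1-\epsilon/3$.

If $2\beta\ge K$, replace Steps 1 and 2 as follows. All agents announce their payoff tables to accuracy $\epsilon/2$. By a common rule, they select an NE $\sigma$ of the announced game. Every action in its support is an $\epsilon$-best reply in the stored game. This takes $L=O(K^2A^K\log(1/\epsilon))$ periods. Since $A^K\le A^{2\beta}$, again $12L/\epsilon^2\le\Lambda$.

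In both cases, communication occupies a fraction $L/M\le\epsilon/3$ of each epoch. The probability of a jump within an epoch is at most

$$\rho M\le\frac{4L}{\epsilon\Lambda}\le\frac\epsilon3.$$

The three sources of failure total at most $\epsilon$, which proves Theorem 3.1. ■

## V. Proof of Theorem 3.2: A Speed Limit on Every Graph

We encode a hard two-party search problem in a game with local payoffs. A fast tracking procedure will then solve it with too little communication. We may assume that $d$ is large, since otherwise the theorem holds by the choice of $C$.

### A. A Hard Search Problem

Let $N=2^\ell$, and measure distances in the maximum norm. A *Brouwer function* is a map

$$F:\{1,\dots,N-1\}^2\to\{0,\pm e_1,\pm e_2\}$$

such that $p+F(p)$ always lies in the domain, and no two points at distance one have opposite nonzero values. Every such function has a zero. We use two published results.

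*Theorem 5.1 ([20, Th. 2.2], in dimension two):* A randomized algorithm that finds a zero of any given Brouwer function needs $\Omega(N)$ expected queries in the worst case.

*Theorem 5.2 ([21, Th. 1.2], for inner product):* Consider a search problem on $\{0,1\}^h$, and let $b\ge C\log h$. Replace each input bit by the inner product modulo two of a $b$-bit string held by Alice and one held by Bob. The resulting problem has public-coin communication complexity $\Omega((q-O(1))b)$ at error $1/3$. Here $q$ is the randomized query complexity of the original problem at error $1/3+2^{-b/16}$.

Encode directions by two bits:

$$\chi(e_1)=11,\quad\chi(-e_1)=00,\quad\chi(e_2)=01,\quad\chi(-e_2)=10,\quad\chi(0)=00.$$

Opposite directions have complementary codes. Describe $F$ by three bits per point, namely $\chi(F(p))$ and a flag for $F(p)=0$. Write $\chi_j(p)$ for bit $j$ of $\chi(F(p))$.

The problem NEAR asks for a point within distance one of a zero. Any answer is accepted if the input does not describe a Brouwer function. An answer can be checked with nine queries to $F$, and a failed run can be repeated. By Theorem 5.1, NEAR therefore needs $\Omega(N)$ queries at error $1/2$.

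Apply Theorem 5.2 with $b=\Theta(\ell)$. Alice holds strings $\alpha_{p,j}$ and Bob holds strings $\alpha'_{p,j}$, whose inner product is bit $j$ at point $p$. We also read these strings as integers in $[0,2^b)$. The minimax principle gives the following.

*Lemma 5.1:* There is a distribution $\nu$ on the pairs $(\alpha,\alpha')$ under which every public-coin protocol for NEAR with error at most $1/3$ uses $\Omega(2^\ell)$ bits.

### B. Circuits as Games With Local Payoffs

A *circuit* consists of gates and directed wires between distinct gates. Cycles and parallel wires are allowed. Each gate has a Boolean function of its incoming wires, and each wire is marked *low* or *high*.

An *embedding* in $G$ assigns distinct agents to the gates. To each wire it assigns a path between the corresponding agents. These paths must have nonempty, pairwise disjoint interiors that avoid the gates.

*Lemma 5.2:* A circuit with $n_g$ gates and $n_w\ge1$ wires embeds in $G$ if $d\ge4(n_g+10n_w)$.

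*Proof:* A graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph [22]. Take one with $\kappa=n_g+10n_w$, and place the gates in it arbitrarily. For each end of each wire, choose a neighbor of the corresponding gate. These neighbors can be taken distinct from each other and from the gates, since all degrees are at least $\kappa$.

Deleting the gates leaves a $10n_w$-connected graph. In such a graph, any $n_w$ disjoint pairs of vertices can be joined by disjoint paths [23]. ■

An embedded circuit defines a game with actions $\{0,1\}$ and local payoffs:

- The first interior agent of a wire leaving gate $v$ earns $a^v$ for action 1. For action 0 it earns $1/3$ if the wire is low and $2/3$ if it is high.
- Each later interior agent earns 1 for matching its predecessor, and 0 otherwise. The *value* of the wire is the action of its last interior agent.
- A gate earns 1 for matching its function of the incoming values, and 0 otherwise.
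- All other agents earn 0.

Call a mixed profile *stable* if every action in its support is a $1/7$-best reply to it. Since $1/7<1/6$, a stable profile has the following properties.

(P1) If a gate is pure, all its outgoing wires are pure with the same value. Hence a wire's support is always contained in that of its source.

(P2) If a gate plays 1 with probability at least $1/2$, all its outgoing low wires are pure 1. Otherwise, all its outgoing high wires are pure 0.

(P3) Every action in a gate's support is the value of its function at some combination of values in the supports of its incoming wires.

### C. One Agent Controls a Long Number

A *cell* is a set consisting of one integer or two consecutive integers.

*Lemma 5.3:* For every $h\ge1$ there is a subcircuit, called a *register of length $h$*, with $O(h)$ gates and wires and a single input from a *control gate*. There is also a decoding map from the actions of its gates to $\{0,\dots,2^h\}$. In every stable profile, there is a cell $Z\subseteq\{0,\dots,2^h\}$ such that:

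1) every combination of actions in the supports of the register's gates decodes to an element of $Z$;

2) $Z=\{0\}$ if the control gate is pure 0, and $Z=\{2^h\}$ if it is pure 1.

*Proof:* See Appendix B. ■

A gate *reads* a register by receiving a wire from each of its gates and applying the decoding map. By (P1), the result always lies in $Z$.

### D. The Hard Game

Extend $F$ to $\{0,\dots,N\}^2$ by inward directions. Put $F=e_1$ where $z_1=0$, and $F=-e_1$ where $z_1=N$. At the remaining border points, put $F=e_2$ where $z_2=0$, and $F=-e_2$ where $z_2=N$. A Brouwer function never points out of its domain, so the extension still has no opposite nonzero values at distance one.

For a residue $r\in\mathbb Z_3^2$, let $p_r(z)$ be the unique integer point congruent to $r$ within distance one of $z$. Set $\alpha_{p,j}=\alpha'_{p,j}=0$ for $p$ outside $\{1,\dots,N-1\}^2$.

The circuit has two *position registers* of length $\ell$, read together as $z=(z_1,z_2)$. For each of the 18 pairs $(r,j)\in\mathbb Z_3^2\times\{1,2\}$, it also has a *message register* of length $b+1$, read as $y$. The remaining gates are as follows.

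- *Alice's gate* $(r,j)$ controls message register $(r,j)$. It reads $z$ and $y$, and outputs 1 exactly when $y\le2\alpha_{p_r(z),j}$.
- *Bob's gate* $(r,j)$ reads the same registers. It outputs the inner product of $\lfloor y/2\rfloor\bmod2^b$ and $\alpha'_{p_r(z),j}$.
- The control gate of position register $j$ reads $z$ and all of Bob's gates. If $z$ is on the border, it outputs the fixed bit $\chi_j(z)$. Otherwise it outputs the value received from Bob's gate $(z\bmod3,j)$.

Only the 36 gates of Alice and Bob depend on the inputs. There are $O(\ell)$ gates and wires, so Lemma 5.2 embeds the circuit in $G$ with $\ell=\Omega(d)$.

*Lemma 5.4:* For any action profile in the support of a stable profile, the position registers decode to a solution of NEAR.

*Proof:* We may assume that the inputs describe a Brouwer function $F$. Let $Z=Z_1\times Z_2$ be the product of the two position cells.

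*Step 1: The messages are correct.* Take an interior point $p\in Z$ with residue $r$. Then $p_r(z)=p$ for every $z\in Z$. Let $Y$ be the cell of message register $(r,j)$.

If all elements of $Y$ were at most $2\alpha_{p,j}$, Alice's gate would be pure 1 by (P3). Then $Y=\{2^{b+1}\}$, a contradiction. If all were larger, her gate would be pure 0 and $Y=\{0\}$, again a contradiction. Hence

$$Y=\{2\alpha_{p,j},\,2\alpha_{p,j}+1\},$$

and Bob's gate $(r,j)$ is pure with value $\chi_j(p)$.

The control gate of position register $j$ therefore has support in $\{\chi_j(z):z\in Z\}$. By Lemma 5.3,

$$\chi_j\equiv1\text{ on }Z\ \Rightarrow\ Z_j=\{N\},\qquad\chi_j\equiv0\text{ on }Z\ \Rightarrow\ Z_j=\{0\}.\tag{7}$$

*Step 2: Neither bit is constant on $Z$.* We have $\chi_1=0$ where $z_1=N$, and $\chi_1=1$ where $z_1=0$. By (7), $\chi_1$ is not constant on $Z$. In particular, $|Z|\ge2$.

If $\chi_2\equiv1$ on $Z$, then $Z$ consists of two adjacent points with $z_2=N$. One of them is not a corner, and there $F=-e_2$ and $\chi_2=0$. This is a contradiction. The case $\chi_2\equiv0$ is excluded in the same way, using $F=e_2$ on the lower border.

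*Step 3: $Z$ contains a zero.* A subset of $\{0,1\}^2$ on which neither coordinate is constant contains a complementary pair. So two points of $Z$ have complementary codes. They are at distance one and cannot have opposite nonzero values. Thus one of them is a zero of $F$, and every point of $Z$ is within distance one of it. ■

*Lemma 5.5:* Let the inputs and a mixed profile $x$ be random, and, given these, draw $\boldsymbol a\sim x$. Let $E$ be the event that some $a^k$ is not a $1/10$-best reply to $x^{-k}$. If $\mathbb P(E)\le1/500$, then $\boldsymbol a$ decodes to a solution of NEAR with probability at least $0.89$.

*Proof:* By Markov's inequality, with probability at least $0.9$ the conditional probability of $E$, given $x$ and the inputs, is at most $1/50$. In that case, condition each $x^k$ on its $1/10$-best replies.

The resulting product distribution $x'$ is within $1/50$ of $x$ in total variation. It is stable, because $1/10+2/50<1/7$. Outside $E$, the profile $\boldsymbol a$ lies in the support of $x'$, so Lemma 5.4 applies. ■

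### E. From Tracking to Communication

Let the regimes be the pairs $(\alpha,\alpha')$. Draw $\theta_1$ from $\nu$. In each later period, redraw the regime from $\nu$ with probability $\rho$. This corresponds to $Q=\mathbf 1\nu-I$.

Suppose that a procedure $\epsilon$-tracks this game, with $\rho>0$ and $\epsilon\le10^{-3}$. Then some period $n$ fails to be $\epsilon$-obedient with probability at most $1/500$. Payoffs are local, so a best reply given $\mathcal H_n^k$ is simply a best reply to $\psi_n^{-k}$ in regime $\theta_n$. By Lemma 5.5, $\boldsymbol a_n$ decodes to a solution for $\theta_n$ with probability at least $0.89$.

Let $n_0\le n$ be the time of the last draw, and put $L_0=\lceil3/\rho\rceil$. Then

$$\mathbb P(n-n_0\ge L_0)\le(1-\rho)^{L_0}<0.05.$$

Given inputs distributed as $\nu$, Alice and Bob simulate the procedure. Public coins determine the times of the draws, the regimes before $n_0$, and all the agents' randomness. Their inputs serve as the regime from $n_0$ onward. They give up if $n-n_0\ge L_0$.

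Otherwise, in each period from $n_0$ to $n$, each party computes the actions of its own 18 gates and sends them to the other. Both can compute all remaining actions. They output the position decoded from $\boldsymbol a_n$.

This protocol uses at most $36L_0$ bits and errs with probability at most $0.16$. Lemma 5.1 gives

$$36\lceil3/\rho\rceil=\Omega(2^\ell)=2^{\Omega(d)},$$

which proves Theorem 3.2. ■

## VI. Discussion

On regular graphs with $\beta=O(\Delta)$, the logarithm of the time needed for period-by-period equilibrium is the degree, up to a factor $O(\log\log K)$ and an additive $O(\log K)$. Additional links carry more information, but they also give agents more on which to base a deviation, and this second effect sets the exponent. The lower bound has a static consequence as well. By Lemmas 5.1 and 5.4, finding a $1/7$-well-supported NE of a binary-action game with local payoffs needs $2^{\Omega(d)}$ bits of communication on every graph, even when only 36 agents have private payoffs.

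Three questions remain. First, we do not know whether the factor $\log\log K$ is necessary. Second, the bounds are far apart on graphs with bottlenecks: a path has $d<2$ and $\beta\ge K/2$. Third, Theorem 3.2 uses the presence of neighbors' strategies in $\mathcal H_n^k$. Corollary 3.2 removes this clause for procedures that settle. We have not excluded that procedures which keep changing their strategies could do better without it.

## Appendix A
## Proof of Lemma 4.3

We use the following theorem on secure computation.

*Theorem A.1 ([15]; see [16] for a full proof):* Let a Boolean circuit map the inputs of $K$ parties to one output for each party. With private channels between all pairs, it can be evaluated by a protocol that sends, on a fixed schedule, a number of bits polynomial in $K$ and the circuit size. For every set $B$ with $|B|<K/2$, the law of the joint view of $B$, given all inputs, depends only on the inputs and outputs of $B$. The view consists of inputs, coins, and received messages, and all parties follow the protocol.

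*Step 1: The draw with private channels.* The profiles $x_1,\dots,x_T$ are known to all, and $T$ and $D$ are powers of two. Hence $(\tau,\sigma)$ is a function of a uniform bit string $\omega$, computed by a circuit of size polynomial in $K,A,m,T$.

Let each agent supply an independent uniform string $\omega^k$, and let $\omega$ be their bitwise sum modulo two. Apply Theorem A.1 with output $\sigma^k$ for agent $k$. Since $|\mathcal B_k|<K/2$, the inputs of $\mathcal B_k$ are independent of $\omega$. The law of the joint view of $\mathcal B_k$, given $\omega$, thus depends only on $\sigma^{\mathcal B_k}$.

*Step 2: Replacing the channels.* To send a private bit from $u$ to $v$, let

$$J=\{j:u\notin\mathcal B_j,\ v\notin\mathcal B_j\}.$$

For each $j\in J$, both endpoints lie in the same component of $G-\overline{\mathcal N}_j$. Fix a path $P_j$ between them in that component. Fix also an arbitrary path $P_0$ between them in $G$.

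Agent $u$ splits the bit into $|J|+1$ shares, uniform subject to their sum modulo two being the bit. It sends one share along each path, one hop per period. This takes at most $K^2$ periods.

Fix an agent $k$. If $k\in J$, it sees nothing of the share sent along $P_k$. The other shares are uniform and independent of the private-channel protocol. If $k\notin J$, one endpoint lies in $\mathcal B_k$. The bit is then determined by the joint view of $\mathcal B_k$, and all its shares can be generated from it with fresh coins.

Shares for different bits use independent coins. The whole record of agent $k$ can therefore be generated from the joint view of $\mathcal B_k$ and independent randomness. Step 1 completes the proof. ■

## Appendix B
## Proof of Lemma 5.3

Let $\gamma:\mathbb Z_8\to\{0,1\}^3$ be the cyclic Gray code with successive values

$$000,\ 100,\ 110,\ 010,\ 011,\ 111,\ 101,\ 001.$$

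It is a bijection, and consecutive values differ in exactly one place. We apply it to integers modulo 8.

The register has stages $0,\dots,h$, with three gates each. In stage 0, the first gate copies the control gate and the other two are constantly 0. Each gate of stage $i\ge1$ receives the previous stage twice: as a word $w^-$ along three low wires, and as a word $w^+$ along three high wires. It outputs its own coordinate of

$$\gamma\big(\gamma^{-1}(w^-)+\gamma^{-1}(w^+)\big).$$

Fix a stable profile. We claim that the support of stage $i$ is $\gamma(Z_i)$ for a cell $Z_i$, with

$$Z_0\subseteq\{0,1\},\qquad Z_i\subseteq Z_{i-1}+Z_{i-1}\quad(i\ge1).\tag{8}$$

This is clear for stage 0. Suppose it holds for stage $i-1$. Then at most one gate of that stage mixes. By (P1) and (P2), one of the words $w^-,w^+$ is a constant $\gamma(z_*)$ with $z_*\in Z_{i-1}$, and this constant is the same for all three receiving gates. The other word always lies in $\gamma(Z_{i-1})$.

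By (P3), each gate of stage $i$ plays only its coordinates of the words in $\gamma(z_*+Z_{i-1})$. These words differ in at most one place. The support of stage $i$ is therefore $\gamma(Z_i)$ for some nonempty $Z_i\subseteq z_*+Z_{i-1}$. This proves (8).

To decode words $w_0,\dots,w_h$, put $z_0=\gamma^{-1}(w_0)\in\{0,\dots,7\}$. Then let $z_i$ be the unique integer in $[2z_{i-1}-3,\,2z_{i-1}+4]$ with $\gamma(z_i)=w_i$. Return $z_h$, clipped to $[0,2^h]$.

If $z_{i-1}\in Z_{i-1}$, then by (8) every element of $Z_i$ is within 2 of $2z_{i-1}$. By induction, words in the support decode to $z_i\in Z_i$ for all $i$. This proves part 1 with $Z=Z_h\subseteq\{0,\dots,2^h\}$.

If the control gate is pure with value $a$, then $Z_0=\{a\}$, and (8) gives $Z_h=\{2^ha\}$. This proves part 2. ■

## Appendix C
## Proof of Corollary 3.2

For the upper bound, run a single epoch and never leave Step 3. The argument of Section IV-D applies with $\mathcal F_n^k$ in place of $\mathcal H_n^k$.

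For the lower bound, suppose that a procedure settles in $L$ periods. Run it on the game of Section V-D with any fixed inputs, and write $\psi=\psi_{L+1}$. For $l\in\mathcal N_k$, the strategy $\psi^l$ is almost surely the limit of frequencies that agent $k$ observes. Payoffs are local, so martingale convergence gives

$$\mathbb E[U^k(j,\boldsymbol a_n^{-k})\mid\mathcal F_n^k]=\mathbb E[U^k(j,\psi^{-k})\mid\mathcal F_n^k]\longrightarrow U^k(j,\psi^{-k})\quad\text{a.s.}$$

The law of $(\psi,\boldsymbol a_n)$ is the same for all $n>L$. Letting $n\to\infty$ shows that, with probability at least $1-\epsilon$, every $a_{L+1}^k$ is a $1/10$-best reply to $\psi^{-k}$.

By Lemma 5.5, simulating $L+1$ periods as in Section V-E solves NEAR with error at most $0.11$, using $36(L+1)$ bits. Lemma 5.1 gives $L+1\ge c2^{cd}$ for large $d$. Decreasing $c$ covers the remaining values. ■
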